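# Spectral Gaps as Smoothness in Neural Sheaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosca and Ghrist showed that the sheaf heat equation of a feedforward ReLU network converges exponentially to the forward pass. We determine how far the rate can be improved by encoding the same function in another sheaf with linear and ReLU restriction maps, of any size and on any graph. The obstruction is a regularity theorem. Suppose such a sheaf has a global section that is Lipschitz in the input, with spectral gap at least $\lambda$. Along closed input curves, the section then obeys a size-independent Sobolev $H^{1+s}$ estimate for every
$$0<s<s_*(\lambda)=\frac2\pi\arctan\frac{\sqrt\lambda}{1+\sqrt\lambda}.$$
Recurrent rings of neurons coupled by a discretized Hilbert transform violate the estimate for every $s>s_*(\lambda)$. When the input enters with gain at most one, we deduce two tight bounds on the convergence rate, in the worst case over inputs. The best rate for the $1$-Lipschitz sawtooth with $2^n$ pieces has order $(\log n/n)^2$. The best rate at which all $1$-Lipschitz functions on a cube of fixed dimension can be $\varepsilon$-approximated has order $(\log\log(1/\varepsilon)/\log(1/\varepsilon))^2$. Feedforward networks attain both.

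## 1. Introduction

The spectral gap of a sheaf Laplacian concerns one input at a time: it measures how fast diffusion reaches equilibrium while the boundary data stay fixed. The smoothness of a function compares its values at different inputs. We show that, for sheaves built from linear maps and ReLUs, the gap controls the smoothness of the equilibrium as a function of the input, and we find the exact exponent.

The question comes from Bosca and Ghrist [2], who encode a feedforward ReLU network as a cellular sheaf on a path. Their Theorem 4.1 gives exponential convergence of the heat equation at the rate $\lambda^*$, the least eigenvalue of the restricted Laplacian over all activation patterns. They observe that the gap shrinks with depth, and they leave scaling and more general graphs as open problems. A function has many encodings, so one might hope to repair a slow sheaf by widening it, or by adding skip connections, feedback, or redundant edges.

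One normalization is necessary. The first weight matrix $W^{(1)}$ does not occur in the restricted Laplacian, so enlarging it and shrinking the later layers can raise the gap without changing the function. We therefore keep track of the *input gain* $B$, which is $\|W^{(1)}\|$ for a feedforward network. Differentiating the consistency equations shows that the equilibrium has slope at most $B/\sqrt\lambda$. For $B=1$, this familiar bound allows every $1$-Lipschitz function to be computed at a constant rate.

Our main observation is that the consistency equations can be differentiated slightly more than once. A derivative of order $1+s$ obeys the chain rule for the ReLU up to a relative $L^2$ error of order $s$ (Lemma 3.2), and a gap $\lambda$ absorbs any relative error below $\sqrt\lambda$. The resulting estimate (Theorem 3.3) uses the gap only at the equilibria that actually occur. It needs no bound on width, depth, or the internal linear maps. We develop it in three directions.

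1. *The exact exponent.* The estimate holds for $s<s_*(\lambda)$ and fails for $s>s_*(\lambda)$. The counterexamples live on a cycle with two vertices and have an explicit infinite-width limit (Theorem 4.2).

2. *The cost of depth.* The sawtooth with $2^n$ pieces of slope $\pm1$ is computed by $n$ layers of width two. With $B\le1$, the best rate among all sheaves that compute it, even to within a tenth of its height, has order $(\log n/n)^2$. A constant rate requires $B=2^{\Omega(n)}$. Theorem 5.2 gives the whole tradeoff up to absolute constants.

3. *The cost of accuracy.* With $B\le1$ and $d$ fixed, the optimal rate for $\varepsilon$-approximation of all $1$-Lipschitz functions on $[0,1]^d$ has order $(\log\log(1/\varepsilon)/\log(1/\varepsilon))^2$ (Theorem 5.5). In particular, no fixed positive rate suffices for universal approximation.

The closest work on rates concerns predictive coding, whose energy is a near relative of the sheaf discord. Innocenti, Achour and Buckley [8] identified its ill-conditioning with depth. Forasassi, Qi and Salvatori [6] bound its condition number below by squared sensitivities between layers. They also rescale a network of depth $k$ to obtain a gap of at least $k^{-2}$, at a cost in dynamic range. These results analyze a given network, whereas our obstruction applies to every encoding of a given function. Our matching constructions use a layerwise rescaling of the same kind as theirs.

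A different line of work studies approximation by feedforward networks under norm constraints on each weight matrix [1, 5, 10, 13]. We borrow from it the norm-preserving implementation of minima and maxima [1] and the $1$-Lipschitz form [13] of Telgarsky's sawtooth [17].

On the analytic side, Bourdaud and Meyer [3] and Oswald [14] proved that $g\mapsto|g|$ is bounded on $H^{1+s}$ for $0<s<1/2$; see also [11]. That theorem can be applied layer by layer, but it loses a factor at each layer and does not use the gap. We need a commutator bound instead, which we obtain from a one-sided form of the convexity argument of Córdoba and Córdoba [4]. The conclusion is analogous to the regularity theorems of Meyers [9] and of Piccinini and Spagnolo [15] for elliptic equations with measurable coefficients.

Section 2 fixes the class of sheaves and the meaning of the rate. Section 3 proves the estimate, and Section 4 shows that its exponent is sharp. Section 5 determines the optimal rates. Section 6 records limitations and open problems.

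## 2. Background

We use sheaf diffusion in the sense of [7], with the conventions of [2] and diffusion constant $\alpha=1$. Vector norms are Euclidean and matrix norms are spectral unless marked otherwise. Logarithms are natural.

### 2.1. ReLU Sheaves

A cellular sheaf on a finite graph has a Euclidean stalk at each vertex and edge, and a restriction map from each vertex stalk to each incident edge stalk. The coboundary of a $0$-cochain lists, for every edge, the difference of the two restricted values. A cochain with zero coboundary is a *global section*. Multiple edges are allowed.

**Definition 2.1.** A *ReLU sheaf* is such a sheaf in which every restriction map is linear or is the coordinatewise ReLU. Its vertex coordinates consist of an input $x\in\mathbb R^d$, some fixed constants, and free coordinates $\omega$. Each vertex and each edge meets at most one ReLU restriction map, and these maps act on free coordinates.

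The coboundary of a ReLU sheaf has the form
$$F(x,\omega)=A\omega+S\,\mathrm{ReLU}(\omega)+Cx+b,\qquad \|S\|\le1, \tag{1}$$
because $S$ is a signed partial permutation matrix. Our obstructions use only (1). The *input gain* is $\|C\|$.

We consider sheaves equipped with a Lipschitz map $x\mapsto\omega^*(x)$, defined on the inputs of interest, such that $F(x,\omega^*(x))=0$. The sheaf *computes* $f$ if $f$ is one of the coordinates of $\omega^*$.

The *neural sheaf* of a network with $k$ hidden layers and identity output [2] is an example. Its free coordinates are $(z^{(1)},a^{(1)},\dots,a^{(k)},z^{(k+1)},\hat y)$. With $a^{(0)}=x$, its edge discrepancies are
$$z^{(\ell)}-W^{(\ell)}a^{(\ell-1)}-b^{(\ell)},\qquad a^{(\ell)}-\mathrm{ReLU}(z^{(\ell)}),\qquad \hat y-z^{(k+1)}.$$
Here $\omega^*$ is the forward pass and the input gain is $\|W^{(1)}\|$.

### 2.2. Gaps and Convergence Rates

The heat equation is $\dot\omega\in-\partial E(\omega)$, where $E=\frac12\|F(x,\cdot)\|^2$ and $\partial$ is the Clarke subdifferential. For a diagonal matrix $R$ with entries in $[0,1]$, put
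$$\delta_R=A+SR,\qquad \lambda^*=\min_R\lambda_{\min}(\delta_R^T\delta_R).$$
For a neural sheaf, $\delta_R$ is unitriangular and $\delta_R^{-1}$ is affine in each entry of $R$. By convexity of the norm, the minimum is attained at a $0/1$ pattern, so $\lambda^*$ is the rate in [2].

We also need the *local gap*
$$\lambda(x)=\liminf_{v\to0}\frac{\|F(x,\omega^*(x)+v)\|^2}{\|v\|^2}.$$
Let $R(x,v)$ be the $0/1$ pattern whose $j$th entry is $1$ exactly when $\omega_j^*(x)>0$, or when $\omega_j^*(x)=0$ and $v_j\ge0$. For small $v$ we have $F(x,\omega^*(x)+v)=\delta_{R(x,v)}v$. This expression is continuous and positively homogeneous in $v$, so
$$\lambda(x)=\min_{\|v\|=1}\|\delta_{R(x,v)}v\|^2\ \ge\ \lambda^*. \tag{2}$$
If no pre-activation vanishes, then $\lambda(x)$ is the smallest eigenvalue of the restricted Laplacian at the forward-pass pattern.

**Lemma 2.2 (Gaps are rates).** *Fix an input $x$.*

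*(i) The heat equation has a solution $\omega^*(x)+e^{-\lambda(x)t}v$ with $v\ne0$.*

*(ii) If the matrices $\delta_R$ are square and $\lambda^*>0$, then every solution satisfies*
$$\|\omega(t)-\omega^*(x)\|\le(\lambda^*)^{-1/2}\,\|F(x,\omega(0))\|\,e^{-\lambda^*t}.$$

*Proof.* Let $v$ be a small positive multiple of a minimizer in (2). The function $w\mapsto E(\omega^*+w)-\frac12\lambda(x)\|w\|^2$ is nonnegative near $0$ and vanishes on the segment $[0,v]$. Hence $\lambda(x)w\in\partial E(\omega^*+w)$ on that segment, which gives (i).

For (ii), at almost every time we have $\dot\omega=-\delta_R^TF$, where $R_{jj}=1$ if $\omega_j>0$ and $R_{jj}=0$ if $\omega_j<0$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Thus $\dot F=\delta_R\dot\omega$ almost everywhere, and
$$\dot E=-\|\delta_R^TF\|^2\le-2\lambda^*E.$$
Finally, $F=\delta_{R'}(\omega-\omega^*)$, where $R'$ consists of secant slopes of the ReLU. So $\|F\|\ge\sqrt{\lambda^*}\,\|\omega-\omega^*\|$. ∎

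Part (ii) is the convergence theorem of [2] without its genericity assumption. By part (i), no rate exceeding $\lambda(x)$ can hold for all solutions. Our obstructions bound $\lambda(x)$ from above, and our constructions bound $\lambda^*$ from below.

## 3. The Regularity Estimate

We move the input around a closed curve and take a fractional derivative of the identity $F=0$. From now on, $t$ denotes the parameter on $\mathbb T=\mathbb R/2\pi\mathbb Z$, which carries normalized measure. For a vector-valued function $g$ on $\mathbb T$, write $\|g\|_2$ for its $L^2$ norm and
$$[g]_{1+s}^2=\sum_{m\in\mathbb Z}|m|^{2+2s}\,\|\hat g(m)\|^2.$$
For $0<s<1/2$, set
$$\tau=\tan\frac{\pi s}2,\qquad \mu(s)=\frac\tau{1-\tau}.$$
The function $\mu$ increases from $0$ to $\infty$, and $\mu(s_*(\lambda))=\sqrt\lambda$.

### 3.1. A Fractional Chain Rule

Fix a cutoff $\eta>0$. For Lipschitz $g$, define at each point of differentiability
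$$T_\pm g(t)=\int_\eta^\infty\frac{g(t\pm h)-g(t)\mp hg'(t)}{h^{2+s}}\,dh,\qquad P=T_--T_+,\qquad Q=T_-+T_+.$$
The integrals converge absolutely and define bounded functions. The cutoff lets us work without assuming the regularity that we want to prove.

**Lemma 3.1 (The even part is small).** *Every Lipschitz $g$ satisfies $\|Qg\|_2\le\tau\|Pg\|_2$. As $\eta\downarrow0$, the norm $\|Pg\|_2$ increases to $c_s[g]_{1+s}$, where $c_s>0$ depends only on $s$.*

*Proof.* By Fubini's theorem, $P$ and $Q$ are Fourier multipliers. Their symbols are
$$2i\,\mathrm{sgn}(m)\,|m|^{1+s}p(\eta|m|)\qquad\text{and}\qquad-2|m|^{1+s}q(\eta|m|),$$
where
$$p(a)=\int_a^\infty\frac{h-\sin h}{h^{2+s}}\,dh,\qquad q(a)=\int_a^\infty\frac{1-\cos h}{h^{2+s}}\,dh.$$
Monotone convergence gives the second assertion, with $c_s=2p(0)$.

For the first assertion it suffices to prove $q(a)\le\tau p(a)$. The classical identity [16, Lemma 14.11]
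$$\int_0^\infty\frac{e^{ih}-1-ih}{h^{2+s}}\,dh=\Gamma(-1-s)\,e^{-i\pi(1+s)/2}$$
gives $q(0)=\tau p(0)$. Let $\nu$ be the finite positive measure $(h-\sin h)h^{-2-s}\,dh$, so that $p(a)=\nu((a,\infty))$. Integration by parts gives
$$q(a)\le(2+s)\int_a^\infty\frac{d\nu(h)}h,$$
with equality at $a=0$. Since $1/h$ is decreasing, its $\nu$-average over $(a,\infty)$ is at most its average over $(0,\infty)$. Therefore $q(a)/p(a)\le q(0)/p(0)=\tau$. ∎

**Lemma 3.2 (Chain rule with small defect).** *Let $g:\mathbb T\to\mathbb R$ be Lipschitz. Let $r:\mathbb T\to[0,1]$ be measurable, with $r=1$ where $g>0$ and $r=0$ where $g<0$. Then*
$$\|P\,\mathrm{ReLU}(g)-r\,Pg\|_2\le\mu(s)\,\|Pg\|_2.$$

*Proof.* Put $\varsigma=2r-1$, and fix a point $t$ at which both $g$ and $|g|$ are differentiable. The function $y\mapsto|g(y)|-\varsigma(t)g(y)$ is nonnegative and vanishes at $t$. Its derivative at $t$ therefore vanishes too. Applying $T_\pm$ to this function at $t$ gives
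$$T_\pm|g|(t)-\varsigma(t)\,T_\pm g(t)\ge0.$$
The difference of two nonnegative numbers is at most their sum in absolute value. Hence $e=P|g|-\varsigma Pg$ satisfies
$$|e|\le Q|g|-\varsigma\,Qg\quad\text{almost everywhere}.$$
By Lemma 3.1,
$$\|e\|_2\le\tau\bigl(\|P|g|\|_2+\|Pg\|_2\bigr)\le\tau\bigl(\|e\|_2+2\|Pg\|_2\bigr).$$
Thus $\|e\|_2\le2\mu(s)\|Pg\|_2$. Since $\mathrm{ReLU}(g)=(g+|g|)/2$, the defect in the statement is $e/2$. ∎

### 3.2. From the Gap to Smoothness

The bound in Lemma 3.2 can be squared and summed over neurons with no loss. This is why the size of the sheaf does not enter.

**Theorem 3.3 (Regularity of global sections).** *Consider a ReLU sheaf with input gain at most $B$ and a Lipschitz global section $\omega^*$. Let $\xi:\mathbb T\to\mathbb R^d$ be a Lipschitz curve of inputs with $\lambda(\xi(t))\ge\lambda>0$ for almost every $t$. Then, for $0<s<s_*(\lambda)$,*
$$[\omega^*\circ\xi]_{1+s}\le\frac{B}{\sqrt\lambda-\mu(s)}\,[\xi]_{1+s}. \tag{3}$$

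*Proof.* Put $g=\omega^*\circ\xi$, $w=Pg$, and $R(t)=R(\xi(t),w(t))$. The operator $P$ annihilates constants and commutes with constant matrices. Applying it to $F(\xi,g)=0$ gives
$$\delta_{R(t)}\,w(t)=-S\bigl(P\,\mathrm{ReLU}(g)-Rw\bigr)(t)-C\,P\xi(t).$$
By (2), the left side has norm at least $\sqrt\lambda\,\|w(t)\|$ almost everywhere. Each pair $(g_j,R_{jj})$ satisfies the hypotheses of Lemma 3.2. Since $\|S\|\le1$, we obtain
$$\sqrt\lambda\,\|w\|_2\le\mu(s)\|w\|_2+B\|P\xi\|_2.$$
All these norms are finite, and $\mu(s)<\sqrt\lambda$. Rearrange, let $\eta\downarrow0$, and apply Lemma 3.1. ∎

## 4. The Hilbert Ring Construction

The proof of Lemma 3.2 used several triangle inequalities, but the exponent it produces cannot be improved. We first solve the equilibrium equation of a continuous ring of neurons. We then approximate the ring by finite sheaves.

### 4.1. An Explicit Equilibrium

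Let $\mathcal H$ be the Hilbert transform on $L^2(\mathbb T)$. It annihilates constants, and for $m\ge1$ it sends $\cos m\theta$ to $\sin m\theta$ and $\sin m\theta$ to $-\cos m\theta$. Thus $\|\mathcal H\|=1$. For $0<s<1/2$, put
$$\gamma=\tfrac12+s,\qquad \rho=\cot\frac{\pi\gamma}2=\frac{1-\tau}{1+\tau}.$$
Then $0<\rho<1$ and
$$\frac1{2\rho}-\frac12=\mu(s). \tag{4}$$
The next calculation follows the classical method for singular integral equations with piecewise constant coefficients [12].

**Lemma 4.1 (A singular profile).** *The continuous periodic function*
$$V(\theta)=2\sin\frac{\pi\gamma}2\;\mathrm{sgn}(\theta)\,\Bigl|\sin\frac\theta2\Bigr|^{\gamma}\Bigl(\cos\frac\theta2\Bigr)^{2-\gamma},\qquad|\theta|\le\pi,$$
*satisfies $V+\rho\,\mathcal H|V|=\sin\theta$ and $[V]_{1+s}=\infty$.*

*Proof.* Let $\Phi(\zeta)=(1-\zeta)^\gamma(1+\zeta)^{2-\gamma}$ on the closed unit disc, with principal branches. For $\zeta=e^{i\theta}$ and $0<\theta<\pi$,
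$$1-\zeta=2\sin\tfrac\theta2\,e^{i(\theta-\pi)/2},\qquad 1+\zeta=2\cos\tfrac\theta2\,e^{i\theta/2}.$$
These identities and their conjugates give $\Phi(\zeta)/\zeta=2\rho|V|-2iV$ on the whole circle.

The function $(\Phi(\zeta)-1)/\zeta$ is holomorphic in the disc, continuous on its closure, and real at $0$. Its boundary imaginary part is therefore the Hilbert transform of its real part:
$$-2V+\sin\theta=\mathcal H\bigl(2\rho|V|-\cos\theta\bigr).$$
This is the required equation.

Near $0$, the derivative $|V'(\theta)|$ is comparable to $|\theta|^{s-1/2}$, so $V'\notin L^{2/(1-2s)}$. The Sobolev embedding $H^s(\mathbb T)\subset L^{2/(1-2s)}(\mathbb T)$ now gives $[V]_{1+s}=\infty$. ∎

### 4.2. Sharpness of the Exponent

**Theorem 4.2 (Failure above the critical exponent).** *Let $\lambda>0$ and $s>s_*(\lambda)$. There is a sequence of ReLU sheaves on the cycle with two vertices, with input in $\mathbb R^2$, input gain at most $1$, and $\lambda^*\ge\lambda$, that has the following properties. Each sheaf has a unique global section $\omega_N^*(x)$ for every input, this section is Lipschitz in $x$, and*
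$$[\omega_N^*\circ\xi]_{1+s}\longrightarrow\infty\qquad\text{for }\xi(t)=(\cos t,\sin t).$$

*Proof.* The seminorm increases with $s$, so we may assume $s<1/2$.

*The sheaf.* Let $Z_N\subset L^2(\mathbb T)$ consist of the functions that are constant on each of $N$ equal arcs. In the orthonormal basis of normalized indicators, the pointwise ReLU is the coordinatewise ReLU. Let $\Pi_N$ be the orthogonal projection onto $Z_N$, and set
$$H_N=\Pi_N\mathcal H|_{Z_N},\qquad J_Nx=\Pi_N(x_1\sin\theta+x_2\cos\theta).$$
Both maps have norm at most $1$.

One vertex carries $z\in Z_N$. The other carries $a\in Z_N$ together with the input $x$. For a parameter $\beta>0$, the two edges have discrepancies
$$F_1=\beta a-\mathrm{ReLU}(z),\qquad F_2=\beta\Bigl(\frac z{2\rho}+H_N\bigl(\beta a-\tfrac12z\bigr)\Bigr)-J_Nx.$$
This is a ReLU sheaf with input gain at most $1$.

*The gap.* Freeze a pattern $R$ and write $r=(r_1,r_2)=\delta_R(z,a)$. Then
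$$\frac{r_2}\beta-H_Nr_1=\frac z{2\rho}+H_N\bigl(R-\tfrac12I\bigr)z.$$
By (4), the right side has norm at least $\mu(s)\|z\|$. Also $\beta\|a\|\le\|r\|+\|z\|$. Together these give
$$\|(z,a)\|\le\Bigl(\frac{(1+1/\beta)^2}{\mu(s)}+\frac1\beta\Bigr)\|r\|.$$
Since $\mu(s)>\sqrt\lambda$, we can fix $\beta$, independently of $N$, so that $\lambda^*\ge\lambda$.

*The section.* The equations $F_1=F_2=0$ say that $a=\mathrm{ReLU}(z)/\beta$ and $z=(2\rho/\beta)\,u_N(x)$, where
$$u_N=J_Nx-\rho H_N|u_N|.$$
The right side is a contraction in $u_N$. The solution therefore exists, is unique, and is Lipschitz in $x$.

Put $V_t=V(\cdot+t)$. Since $J_N\xi(t)=\Pi_N\sin(\cdot+t)$, Lemma 4.1 gives
$$u_N(\xi(t))-V_t=-\rho\,\Pi_N\mathcal H\bigl(|u_N(\xi(t))|-|V_t|\bigr)+(\Pi_NV_t-V_t).$$
Consequently
$$\|u_N(\xi(t))-V_t\|_{L^2}\le\frac{\|\Pi_NV_t-V_t\|_{L^2}}{1-\rho}\longrightarrow0$$
uniformly in $t$, because $V$ is uniformly continuous. The $m$th Fourier coefficient of the curve $t\mapsto V_t$ has norm $|\hat V(m)|$. Fatou's lemma yields
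$$\liminf_{N\to\infty}\,[u_N\circ\xi]_{1+s}\ge[V]_{1+s}=\infty.\qquad∎$$

*Remark 4.3 (Local and uniform gaps).* Theorem 3.3 assumes a gap only at the equilibria along the curve. The examples have that gap at every activation pattern. The two hypotheses therefore have the same critical exponent.

## 5. Optimal Convergence Rates

Theorem 3.3 forces a sheaf that computes fine oscillations to relax slowly. We now match this obstruction with ordinary feedforward networks.

### 5.1. From Folds to Neural Sheaves

A *fold network* of depth $k$ computes $M_{k+1}h_k+b_{k+1}$, where
$$h_0=x,\qquad h_\ell=|M_\ell h_{\ell-1}+b_\ell|\quad(1\le\ell\le k),$$
the absolute value is coordinatewise, and every $M_\ell$ has norm at most $1$. To turn it into a fast sheaf, we amplify the signal near the input, let it decay slowly, and amplify it again at the output.

**Lemma 5.1 (Rescaling).** *Let $g$ be computed by a fold network of depth $k\ge1$. Let $K\ge1$, and let $B,G>0$ satisfy*
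$$G\le\tfrac12BKe^{-k/K}.$$
*Then $Gg$ is computed by a feedforward ReLU network with $k$ hidden layers and twice the width, for which $\|W^{(1)}\|\le B$ and $\lambda^*\ge(24K)^{-2}$.*

*Proof.* Let $Dv=(v,-v)$ and $\Sigma(v,v')=v+v'$. Then $\Sigma\,\mathrm{ReLU}(Dv)=|v|$ and $\|D\|=\|\Sigma\|=\sqrt2$. For every diagonal $R$ with entries in $[0,1]$, the matrix $\Sigma RD$ is diagonal with entries in $[-1,1]$. Choose scales
$$\sigma_1=B/2,\qquad \sigma_\ell=\sigma_1\sqrt K\,e^{-\ell/K}\quad(2\le\ell\le k),\qquad\sigma_{k+1}=G,$$
and weights
$$W^{(1)}=\sigma_1DM_1,\qquad W^{(\ell)}=\frac{\sigma_\ell}{\sigma_{\ell-1}}DM_\ell\Sigma\quad(2\le\ell\le k),\qquad W^{(k+1)}=\frac{\sigma_{k+1}}{\sigma_k}M_{k+1}\Sigma.$$
Take $\sigma_\ell Db_\ell$ as the hidden biases and $Gb_{k+1}$ as the output bias. The forward pass has $\Sigma a^{(\ell)}=\sigma_\ell h_\ell$, so the output is $Gg$.

Group the free coordinates into the pairs $(z^{(\ell)},a^{(\ell)})$ and $(z^{(k+1)},\hat y)$, and group the edges in the same way. By forward substitution, the block of $\delta_R^{-1}$ from pair $\ell$ to pair $m>\ell$ has four entries. Each equals
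$$W^{(m)}R^{(m-1)}W^{(m-1)}\cdots R^{(\ell+1)}W^{(\ell+1)},$$
possibly multiplied at either end by a pattern matrix. Every interior pattern occurs in a factor $\Sigma RD$, so each entry has norm at most $2\sigma_m/\sigma_\ell$. The diagonal blocks have norm at most $2$. It follows that $\|\delta_R^{-1}\|\le4\|\Theta\|$, where $\Theta$ is the lower triangular scalar matrix with entries $\sigma_m/\sigma_\ell$.

Split $\Theta$ into five parts:

- The diagonal has norm $1$.
- The part with $2\le\ell<m\le k$ has norm at most $\sum_{j\ge1}e^{-j/K}\le K$.
- The part with $\ell=1$ and $2\le m\le k$ has norm at most $\sqrt K\sqrt{K/2}\le K$.
- The part with $m=k+1$ and $2\le\ell\le k$ has entries at most $\sqrt K\,e^{-(k-\ell)/K}$, hence norm at most $\sqrt K\sqrt{1+K/2}\le2K$.
- The remaining entry is $G/\sigma_1\le K$.

Thus $\|\Theta\|\le6K$ and $\|\delta_R^{-1}\|\le24K$. ∎

### 5.2. The Sawtooth

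Let $\Delta_n(x)=\mathrm{dist}(x,2^{1-n}\mathbb Z)$ on $[0,1]$. It has $2^n$ pieces of slope $\pm1$ and height $2^{-n}$. Define
$$K(n,B)=1+\frac1B+\frac n{\log(2+nB)}.$$

**Theorem 5.2 (Rate against input gain).** *Let $n\ge1$ and $B>0$.*

*(i) Suppose a ReLU sheaf with input gain at most $B$ computes a function $f$ on $[0,1]$ with $\|f-\Delta_n\|_{L^1}\le2^{-n}/10$. If $0<\lambda\le1$ and $\lambda(x)\ge\lambda$ almost everywhere, then*
$$\lambda\le48^2\,K(n,B)^{-2}.$$

*(ii) A feedforward ReLU network with $n$ hidden layers of width two and $\|W^{(1)}\|\le B$ computes $\Delta_n$ exactly and has*
$$\lambda^*\ge96^{-2}\,K(n,B)^{-2}.$$

*Proof.* For (i), put $K=\lambda^{-1/2}\ge1$ and $s=1/(5K)$. Convexity of the tangent gives $\tau\le\tan(\pi/10)/K\le1/(3K)$. Hence $\mu(s)\le1/(2K)$, and in particular $s<s_*(\lambda)$.

Take $\xi(t)=|t|/\pi$ for $|t|\le\pi$. This curve pushes normalized measure forward to Lebesgue measure on $[0,1]$. Its Fourier coefficients are $-2/(\pi m)^2$ for odd $m$ and vanish for even $m\neq0$. Therefore
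$$[\xi]_{1+s}^2\le\frac8{\pi^4}\sum_{m\ge1}m^{-3/2}<\frac14.$$
We also have $\Delta_n(\xi(t))=2^{-n}\xi(2^nt)$. The Fourier coefficient of $f\circ\xi$ at frequency $2^n$ thus has modulus at least $(2/\pi^2-1/10)2^{-n}\ge2^{-n}/10$. Theorem 3.3 gives
$$\frac{2^{n/(5K)}}{10}\le[f\circ\xi]_{1+s}\le BK. \tag{5}$$
In particular $1/B\le10K$. If $K<n$, then (5) implies
$$\frac{n\log2}{5K}\le\log(10nB)\le5\log(2+nB),$$
so $n/\log(2+nB)\le37K$. This last inequality is immediate if $K\ge n$. Adding the three terms gives $K(n,B)\le48K$.

For (ii), the folds $h_\ell=|h_{\ell-1}-2^{-\ell}|$ give $\Delta_n=2^{-n}-h_n$. Put $K=4K(n,B)$ and $y=nB$. Since $\log(2+y)\le\sqrt{2+y}$,
$$BK\ge4\Bigl(1+\frac y{\sqrt{2+y}}\Bigr)\ge2\sqrt{2+y}.$$
Moreover $e^{-n/K}\ge(2+y)^{-1/4}$. Lemma 5.1 therefore applies with $G=1$. ∎

The condition $\lambda\le1$ is no restriction once $K(n,B)>48$, since a larger lower bound on the gap could be replaced by $1$.

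*Remark 5.3 (The feedforward exponent).* Fix a small $\lambda$, and apply Lemma 5.1 to $\Delta_n$ with $B=1$, $K=1/(24\sqrt\lambda)$, and $G=\frac12Ke^{-n/K}$. These networks have $\lambda^*\ge\lambda$. Along the curve $\xi$ above, their outputs have seminorm at least $G\,2^{ns}/5$, which is unbounded in $n$ for $s\ge35\sqrt\lambda$. Since $s_*(\lambda)\sim\frac2\pi\sqrt\lambda$, the order of the exponent is correct even for scalar outputs of neural sheaves of width two.

### 5.3. Lipschitz Functions

Lemma 5.1 has room for an output gain $G$ of order $\sqrt k$. That is enough to approximate any Lipschitz function in logarithmic depth.

**Lemma 5.4 (Multiscale approximation).** *Let $f:[0,1]^d\to\mathbb R$ be $1$-Lipschitz, and let $n\ge1$. There is a fold network $g$ of depth at most $(2d+3)n$ such that*
$$\|f-Gg\|_\infty\le4\sqrt d\,2^{-n},\qquad G=7\sqrt{d\,2^dn}.$$

*Proof.* We write the approximant as a formula in minima, maxima and tent functions, and then implement the formula by folds.

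*The formula.* Put $L=\sqrt d$, so that $f$ is $L$-Lipschitz for $\|\cdot\|_\infty$. For a closed dyadic cube $U\subseteq[0,1]^d$ with side $r$ and center $x_U$, define
$$\phi_U(x)=\bigl(r-\|x-x_U\|_\infty\bigr)_+,\qquad c_U=f(x_U)+L(7\phi_U-3r).$$
Then $c_U\ge f$ on $U$, and $c_U(x)\le f(x)$ whenever $r\le\|x-x_U\|_\infty\le3r$.

For $r=2^{-n}$, let $f_U$ be the constant $f(x_U)-3Lr$. For larger cubes, set
$$f_U=\min\Bigl(c_U,\ \max_{U'}f_{U'}\Bigr),$$
where $U'$ ranges over the $2^d$ children of $U$. We claim that, for $x\in[0,1]^d$,
$$f_U(x)\le f(x)\ \text{ if }\|x-x_U\|_\infty\le3r,\qquad f_U(x)\ge f(x)-4L2^{-n}\ \text{ if }x\in U.$$
Both inequalities hold for the smallest cubes. The second passes to a parent because $c_U\ge f$ on $U$ and some child contains $x$. For the first, use $c_U(x)\le f(x)$ when $\|x-x_U\|_\infty\ge r$. Otherwise $x$ lies within $5r/4<3r/2$ of every child's center, and the induction hypothesis applies to all the children. Thus $f_{[0,1]^d}$ has the required accuracy.

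*Three operations.* On bounded domains, fold networks can be composed and run in parallel. Unequal depths are padded using $v=|v+b|-b$ with $b$ large. We need the following operations.

(a) The map $(p,q)\mapsto(\min(p,q),\max(p,q))$ has depth one [1]. Rotate through $45^\circ$, fold the difference coordinate while passing the sum, and rotate back.

(b) Consider at most $2^i$ consecutive intervals of length $2r$, with midpoints $y_j$. The map $y\mapsto((r-|y-y_j|)_+)_j$ has depth at most $i+3$. Use (a) with one constant argument to clip $y$ to the union of the intervals. Then split recursively at their endpoints by $y\mapsto(\min(y,c),\max(y,c))$. This produces the clip $\tilde y_j$ of $y$ to each interval, and the required value is $r-|\tilde y_j-y_j|$.

(c) Suppose $p$ and $q$ are nonnegative vectors, each with at most one nonzero entry. Then $(p,q)\mapsto(\min(p_i,q_j))_{i,j}$ has depth one. To see this, take distinct nonconstant Walsh functions $\chi_i$ on one discrete cube and $\chi'_j$ on another. On the product with uniform measure, the functions $1,\chi_i,\chi'_j,\chi_i\chi'_j$ are orthonormal. Apply the isometry $(p,q)\mapsto\sum p_i\chi_i+\sum q_j\chi'_j$, take the pointwise absolute value, and extract the coefficients of the $\chi_i\chi'_j$. The result is correct because
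$$|p_i\chi_i+q_j\chi'_j|=\max(p_i,q_j)+\chi_i\chi'_j\min(p_i,q_j).$$

*The network.* At each scale $2^{-i}$, $0\le i<n$, divide the cubes into at most $2^d$ classes according to the parities of their indices. Each $\phi_U$ is a minimum of $d$ one-dimensional tents. Within one class, the tents in a given coordinate are as in (b), and at most one of them is nonzero. So (b) and $d-1$ applications of (c) compute all the $\phi_U$ of a class from one copy of $x$, in depth at most $n+d+1$.

We need at most $J=2^dn$ copies, and $x\mapsto J^{-1/2}(x,\dots,x)$ is an isometry. Multiplying all subsequent biases by $J^{-1/2}$, we obtain all the $J^{-1/2}\phi_U$. Up to additive constants, these are the functions $c_U/G$. Each occurs once in the formula for $f_{[0,1]^d}/G$, so (a) evaluates that formula in $(d+1)n$ further layers. The total depth is at most $(2d+3)n$. ∎

**Theorem 5.5 (Rate against accuracy).** *There are constants $c_0>0$ and $c_d>0$, the first absolute and the second depending only on $d$, for which the following holds. Let $0<\varepsilon\le1/100$ and*
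$$\Lambda(\varepsilon)=\Bigl(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Bigr)^2.$$

*(i) There is a $1$-Lipschitz function $f$ on $[0,1]^d$ with this property. If a ReLU sheaf with input gain at most $1$ computes a function within $\varepsilon$ of $f$ in $L^1$, and $\lambda(x)\ge\lambda$ almost everywhere with $0<\lambda\le1$, then $\lambda\le c_0\Lambda(\varepsilon)$.*

*(ii) Every $1$-Lipschitz function on $[0,1]^d$ is uniformly within $\varepsilon$ of a feedforward ReLU network with $\|W^{(1)}\|\le1$ and $\lambda^*\ge c_d\Lambda(\varepsilon)$.*

*Proof.* For (i), take $f(x)=\Delta_n(x_1)$ with $n=\lfloor\log_2(1/(10\varepsilon))\rfloor$. By Fubini's theorem, there is a line in the $x_1$ direction on which the $L^1$ error is at most $\varepsilon$ and the gap bound holds almost everywhere. Treat the other input coordinates as constants, and apply Theorem 5.2(i) with $B=1$.

For (ii), apply Lemma 5.4 with $n=\lceil\log_2(4\sqrt d/\varepsilon)\rceil$, obtaining a fold network of depth $k\le(2d+3)n$. Put $K=\kappa n/\log n$ with $\kappa\ge4(2d+3)$. Then
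$$\tfrac12Ke^{-k/K}\ge\frac{\kappa\,n^{3/4}}{2\log n}.$$
For $\kappa$ large enough in terms of $d$, this exceeds $7\sqrt{d\,2^dn}$ for all $n\ge2$. Lemma 5.1 with $B=1$ gives $\lambda^*\ge(24K)^{-2}\ge c_d\Lambda(\varepsilon)$. ∎

## 6. Discussion

At bounded input gain, the speed of sheaf diffusion is limited by the function being computed. For the sawtooth, and for the Lipschitz class as a whole, the path graphs of [2] already achieve the optimal order. Skip connections, feedback and redundant edges can improve these rates only by a constant factor, which for the Lipschitz class may depend on the dimension.

The results have three restrictions.

1. *Worst-case rates.* The obstructions give a set of inputs of positive measure at which some initial cochain relaxes slowly. They say nothing about typical inputs, or about whether the slow mode is visible at the output. They concern the heat equation, and momentum methods such as those of [6] depend on the gap differently.

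2. *Zero discord.* We assume a Lipschitz family of global sections. Pinned equilibria that retain positive discord are not covered.

3. *The extremal examples.* Theorem 4.2 uses feedback and rescaled linear restriction maps, and it measures the whole cochain. For scalar outputs of feedforward networks, we know the critical exponent only up to a constant factor as $\lambda\to0$. We have not decided the endpoint $s=s_*(\lambda)$.

Two problems follow from these results.

1. *The exact feedforward exponent.* By Theorem 3.3 and Remark 5.3, it lies between $(2/\pi-o(1))\sqrt\lambda$ and $35\sqrt\lambda$ for small $\lambda$. Determining it would show how much is lost by requiring a unitriangular coboundary.

2. *High dimension.* The obstruction in Theorem 5.5 is independent of $d$, while the constant in our construction decays exponentially with $d$. We do not know the true joint dependence of the optimal rate on dimension and accuracy.
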